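\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}

\title{On the Sample Complexity of Networks with Equivariant Activations:\\ Width Vs.\ Effective Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
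\maketitle

\begin{abstract}
We study the sample complexity of the class
\[
\HH=\left\{\x\mapsto\langle\vv,\Psi(W\x)\rangle:\ \|W-W^0\|_F\le R,\ \|\vv\|\le r,\ \|\x\|\le B\right\},
\]
where $\Psi:\R^T\to\R^T$ is $L$-Lipschitz. \citet{DG24} showed that the dependence on the width $T$ is polylogarithmic when $\Psi$ is element-wise, and can be linear otherwise. We determine this dependence for every group $G$ of permutations of the neurons. Let $w_G(q)$ be the logarithm of the number of $q$-colorings of the neurons up to $G$, and let $\mu=LBr(R+\|W^0\|)/\epsilon$. The worst-case sample complexity over activations that commute with $G$ lies between
\[
\tilde\Omega\big(w_G(\mu/\mathrm{polylog}\,T)\big)\qquad\text{and}\qquad \mathrm{poly}(\mu,\log T)\cdot w_G(\mu\,\mathrm{polylog}\,T).
\]
Thus $w_G$ is the effective width of the layer. The result extends to any constant depth under a condition on the inner reference matrices. It also classifies the groups that guarantee a bound polynomial in $\mu$ and $\log T$.

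Finally, we prove two further lower bounds. A Lipschitz activation can make the sample complexity linear in the number of parameters, which answers a question of Daniely and Granot. Applying the ReLU to the eigenvalues of a matrix makes it polynomial in the width, so the restriction to permutation groups is essential.
\end{abstract}

\section{Introduction}

Neural networks are often trained with fewer examples than parameters. Norm-based bounds try to explain their success by replacing the size of a network with the magnitude of its weights \citep{NTS15,BFT17,GRS18,DG19,VSS22,Sha26}. The bounds that remove the width usually assume that the activation treats each neuron separately. Many common layers do not. In softmax, layer normalization and group normalization, each output depends on many neurons.

\citet{DG24} showed that this assumption matters. For two-layer networks near their initialization, they proved a bound that is polylogarithmic in the width $T$ for every element-wise Lipschitz activation. They also constructed a non-element-wise Lipschitz activation that requires $\Omega(T)$ examples. \citet{MS23} and \citet{SK24} strengthened the negative result. The latter obtained $\Omega(T/\epsilon^2)$ at constant norms, which matches the upper bound of \citet{Mau16} for a fixed output layer. On the positive side, the dependence is logarithmic under the much stronger assumption of Lipschitzness with respect to $\ell_\infty$ \citep{LDZK19}.

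These results leave open how neurons may interact without harming generalization. The activations used in practice are highly symmetric. Softmax commutes with all permutations of the neurons, and group normalization commutes with those that respect the groups. The activations in the lower bounds have no such structure. We therefore ask what a given symmetry of the activation guarantees. The weights and the data remain unrestricted, in contrast to work on equivariant architectures with tied weights \citep{BC24}.

Our main result answers this question for every permutation group. Quantize each neuron to $q$ levels, where $q$ is roughly the ratio between the norms and the accuracy, and count the resulting patterns up to symmetry. The logarithm of this count replaces the width in both the upper and the lower bound.

The proof has a statistical part and a group-theoretic part. The first follows the description-length viewpoint of \citet{DG19,DG24}. If the neurons form arrays with exchangeable rows, then a few sampled rows suffice to replace the activation by one that acts on each row separately. The second part shows that such arrays are the only way in which a permutation group can help. If equivariant networks cannot shatter many points, then the group must contain them.

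We conclude with two lower bounds. One matches parameter counting, as asked by \citet{DG24}. The other concerns the eigenvalue ReLU, an explicit activation whose symmetries are rotations.

\section{Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $|W|$ is the entrywise absolute value of $W$. Logarithms are in base $2$, and $\lesssim$ hides universal constants. Throughout, $T$ is the width and
\[
k=\lceil\log T\rceil+3 .
\]
The symmetric and alternating groups are $S_n$ and $A_n$. A group $G\le S_T$ acts on $\R^T$ by permuting coordinates, and $\dist_G(\z,\z')=\min_{g\in G}\|\z-g\z'\|$. An activation $\Psi:\R^T\to\R^T$ is \emph{$G$-equivariant} if $\Psi(g\z)=g\Psi(\z)$ for all $g\in G$. We always assume that $\Psi(0)=0$.

\subsection{The Model}

For an $L$-Lipschitz activation $\Psi$ and $W^0\in\R^{T\times d}$, consider the following class on $\{\x\in\R^d:\|\x\|\le B\}$:
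\begin{equation}\label{eq:class}
\HH=\left\{\x\mapsto\langle\vv,\Psi(W\x)\rangle:\ \|W-W^0\|_F\le R,\ \|\vv\|\le r\right\}.
\end{equation}
Its Rademacher complexity is $\mathcal R_m(\HH)=\sup_{\x_1,\dots,\x_m}\E\sup_{h\in\HH}\frac1m\sum_i\xi_ih(\x_i)$, where the $\xi_i$ are independent uniform signs. Its \emph{sample complexity} at accuracy $\epsilon$ is the least $m\ge1$ such that $\mathcal R_{m'}(\HH)\le\epsilon$ for all $m'\ge m$. This quantity controls uniform convergence for Lipschitz losses.

We let $\SC_G(\mu)$ be the supremum of the sample complexity over all $G$-equivariant $L$-Lipschitz activations, all $d$, and all parameters with
\[
LBr(R+\|W^0\|)\le\mu\epsilon .
\]
We define $\SC^D_G(\mu)$ in the same way for networks $\x\mapsto\langle\vv,\Psi_D(W_D\cdots\Psi_1(W_1\x))\rangle$ with $D$ hidden layers of width $T$. The constraints are $\|W_l-W_l^0\|_F\le R_l$, and the condition on the parameters is
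\[
L^DBr\,(R_1+\|W_1^0\|)\prod_{l=2}^D\big(R_l+\big\||W_l^0|\big\|\big)\le\mu\epsilon .
\]
The absolute values cost nothing when the inner layers are initialized at zero or at the identity. Note that $\SC_G=\SC_G^1\le \SC^D_G$, as one can append identity layers.

\subsection{Effective Width and Arrays}

\begin{definition}
For an integer $q\ge2$, the \textbf{effective width} $w_G(q)$ is the logarithm of the number of orbits of $G$ on $[q]^T$. By Burnside's lemma,
\[
w_G(q)=\log\Big(\frac1{|G|}\sum_{g\in G}q^{\,\#\text{cycles of }g}\Big).
\]
\end{definition}

\begin{definition}
An \textbf{array} of $G$ is a set of neurons, laid out in a rectangle, such that every even permutation of its rows belongs to $G$. Here a row permutation preserves the columns and fixes all neurons outside the rectangle. An \textbf{arrangement} is a collection of disjoint arrays, and the neurons outside them are \textbf{loose}. If the arrays have $\kappa_1,\kappa_2,\dots$ columns, the cost of the arrangement is
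\[
\#\{\text{loose neurons}\}+\sum_a q^{\kappa_a}.
\]
We write $\cost_G(q)$ for the minimal cost.
\end{definition}

Making every neuron loose shows that $\cost_G(q)\le T$. Up to even row permutations, a coloring of an array is determined by the number of rows of each of the $q^{\kappa}$ kinds, together with one parity bit. Hence
\begin{equation}\label{eq:wcost}
w_G(q)\le(k+\log q)\,\cost_G(q).
\end{equation}

We use standard facts on permutation groups \citep{DM96}. For $n\ge7$, every nontrivial normal subgroup of $A_n$ or $S_n$ contains $A_n$, and every automorphism of these groups is a conjugation by an element of $S_n$. We also need the following bound.

\begin{lemma}[\citealp{Mar02}]\label{lem:prim}
A primitive subgroup of $S_n$ that does not contain $A_n$ has order less than $50\,n^{\sqrt n}$.
\end{lemma}

\subsection{Shattering}

A class \emph{shatters} $\x_1,\dots,\x_n$ with margin $\gamma$ if there is $s\in\R$ such that, for every $y\in\{\pm1\}^n$, some $h$ in the class has $y_i(h(\x_i)-s)\ge\gamma$ for all $i$. In this case $\mathcal R_n\ge\gamma$. The next lemma is an equivariant form of the extension argument of \citet{DG24}.

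\begin{lemma}\label{lem:extend}
Let $P_+,P_-\subset\R^T$ be nonempty finite sets with $\dist_G(P_+,P_-)\ge2\gamma$. There are a $G$-equivariant $1$-Lipschitz activation $\Psi$, a unit vector $\vv$ and $s\in\R$ such that $\langle\vv,\Psi(\cdot)\rangle$ is at least $s+\gamma$ on $P_+$ and at most $s-\gamma$ on $P_-$.
\end{lemma}
\begin{proof}
Let $f(\z)=\dist_G(\z,P_-)$. Take $\vv=T^{-1/2}(1,\dots,1)$, $\Psi(\z)=(f(\z)-f(0))\vv$ and $s=\gamma-f(0)$.
\end{proof}

Following \citet{MS23}, we let $W^0$ carry the identity of the example and $W-W^0$ carry the labels. If $\bb_i,\uu_y\in\R^T$ have norm at most $1/2$, then
\begin{equation}\label{eq:realize}
\x_i=(\bb_i,\tfrac12),\quad W^0=[I,\,0],\quad W_y=[I,\,2\uu_y]\qquad\text{give}\qquad W_y\x_i=\bb_i+\uu_y,
\end{equation}
with $B=R=\|W^0\|=1$.

\section{Results and Contributions}

Our main result identifies the effective width as the quantity that governs generalization.

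\begin{theorem}\label{thm:main}
For every $D\ge1$ there is an integer $C$ such that, for every $T$, every $G\le S_T$ and every integer $\mu\ge2$,
\[
\SC^D_G(\mu)\le(\mu k)^C\,w_G(\mu k^C)
\qquad\text{and}\qquad
\SC^D_G(50k^2\mu)\ge\frac{w_G(\mu)}{Ck^5\log\mu}.
\]
\end{theorem}

We make several remarks. First, the constant does not depend on $G$, and $w_G$ is usually easy to estimate. For $q\ge\max(k,16)$, elementary counting gives the following bounds.
\begin{center}
\begin{tabular}{l|c|c}
Symmetry & $w_G(q)$ is at least & $w_G(q)$ is at most\\\hline
All permutations & $1$ & $qk$\\
Row permutations of an $n\times\kappa$ rectangle & $\min(n,q^\kappa-1)$ & $q^\kappa k$\\
Within and among $b$ equal groups of size $\ge k$ & $b$ & $bqk$\\
Any group of order at most $8^T$ & $T$ & $T\log q$
\end{tabular}
\end{center}
The first line covers element-wise activations, and also centered softmax and layer normalization with a positive stabilizing constant. The last line covers the trivial group, cyclic shifts, and independent permutations of the rows and columns of a square. The two theorems of \citet{DG24} thus lie at the ends of one scale, and the third line realizes every intermediate power of $T$.

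Second, the theorem describes what symmetry alone guarantees. A particular activation may do better than the worst one with its symmetries. The theorem also does not determine the polynomial factor in $\mu$. For element-wise activations, the bound of \citet{DG24} is sharper in this respect.

Third, the lower bound is proved by shattering. It therefore constrains all learning algorithms, and not only uniform convergence \citep[Chapter 19]{AB99}.

Last, the theorem follows from two statements about arrays. The first says that they are sufficient, and the second that they are necessary.

\begin{theorem}\label{thm:upper}
For every $D\ge 1$ there is an integer $C$ such that $\SC_G^D(\mu)\le(\mu k)^C\cost_G(\mu k^C)$ for all $G\le S_T$ and all integers $\mu\ge2$.
\end{theorem}

\begin{theorem}\label{thm:structure}
For all $G\le S_T$ and all integers $q\ge2$,
\[
\cost_G(q)\lesssim k^4\min\left\{\SC_G(50k^2q),\ w_G(50k^2q)\right\}.
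\]
\end{theorem}

Substituting Theorem~\ref{thm:structure} into Theorem~\ref{thm:upper} gives the upper bound of Theorem~\ref{thm:main}. Substituting it into Eq.~\eqref{eq:wcost} gives the lower bound.

The closest precedents for Theorem~\ref{thm:structure} concern orbits on subsets. \citet{BP94} showed that groups with few such orbits have large alternating composition factors, and \citet{BBT92} related the number of orbits to the circuit complexity of invariant Boolean functions. Here we need a nearly linear relation. We also need to derive it from a bound on shattering, which is sensitive only to orbits that are far apart.

The two theorems also classify the symmetries that remove the width from polynomial norm-based bounds.

\begin{corollary}
A sequence of groups $G_T\le S_T$ satisfies $\SC_{G_T}(\mu)\le(\mu k)^{O(1)}$ for all $\mu\ge2$ if and only if each $G_T$ has an arrangement with $k^{O(1)}$ loose neurons and $k^{O(1)}$ arrays, each with $O(1)$ columns.
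\end{corollary}
\begin{proof}
Such an arrangement has cost $(qk)^{O(1)}$, so Theorem~\ref{thm:upper} applies. Conversely, Theorem~\ref{thm:structure} with $q=k$ gives an arrangement of cost $k^{O(1)}$. An array with $\kappa$ columns contributes $k^\kappa$ to this cost, so $\kappa=O(1)$.
\end{proof}

Our next result answers the question of \citet{DG24} about parameter counting. It uses the same norms as their $\Omega(T)$ bound.

\begin{theorem}\label{thm:params}
There is a universal constant $C$ such that the following holds. If $d\ge C\log(2T)$ and $|G|\le8^T$, then for some $G$-equivariant $1$-Lipschitz activation, the class \eqref{eq:class} with $W^0=0$, $B=r=1$ and $R=\sqrt{2d}$ shatters at least $Td/2$ points with margin $2^{-12}$.
\end{theorem}

Finally, one might expect any group of isometries with few inequivalent patterns to give a good bound. This is false. Identify $\R^T$ with the symmetric $n\times n$ matrices under the Frobenius norm. The \emph{matrix ReLU} applies $\max\{\cdot,0\}$ to the eigenvalues, and a thresholded version of it is the nonlinearity of \citet{HV17}. It is the projection onto the positive semidefinite cone, so it is $1$-Lipschitz. It also commutes with orthogonal conjugation. By the Hoffman--Wielandt inequality, the orbit space of this action is isometric to that of $S_n$ on $\R^n$, for which Theorem~\ref{thm:main} gives a polylogarithmic dependence on $n$.

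\begin{theorem}\label{thm:matrix}
For every $\alpha\in(0,1)$ and infinitely many $n$, the class \eqref{eq:class} with the matrix ReLU, a suitable $W^0$, and $B=R=r=\|W^0\|=1$ shatters at least $n^{1-\alpha}/2$ points with margin $\frac1{32}(\log n)^{-2/\alpha}$.
\end{theorem}

\section{Proof of Theorem \ref{thm:upper}}

Rescale the weights, and replace each activation by $\z\mapsto\Psi_l(c_l\z)/(Lc_l)$ for a suitable $c_l>0$. This lets us assume that $L=B=r=1$, that $R_1+\|W_1^0\|=1$, and that $R_l+\||W^0_l|\|=1$ for $l\ge2$. Every layer is then $1$-Lipschitz and the outputs lie in $[-1,1]$. It suffices to reach accuracy $1/\mu$.

Fix a sample $\x_1,\dots,\x_m$. The values of a layer form a tuple $Z=(\z_1,\dots,\z_m)$. Maps act on each entry of a tuple, and the distance between tuples is $(\frac1m\sum_i\|\z_i-\z_i'\|^2)^{1/2}$. We will approximate every layer by tuples in which each single neuron has a short description.

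\begin{definition}
Let $M\ge1$ and $\beta\ge\log(4mMT)$. An \textbf{$(M,\beta)$-family} is specified by centers $\bb_1,\dots,\bb_m\in\R^T$ of norm at most $M$, and a dictionary $\DD\subset[-1,1]^m$ of size at most $2^\beta$. It consists of all tuples of the form
\[
z_{ij}=b_{ij}+\alpha_jf_j(i),\qquad f_j\in\DD,\quad \alpha_j\in T^{-1/2}\{1,2,\dots\},\quad\|\alpha\|\le M .
\]
We fix one such representation for each member. The \textbf{record} of neuron $j$ is $(j,\alpha_j,f_j)$, and it takes $O(\beta)$ bits.
\end{definition}

Linear layers preserve this form.

\begin{lemma}\label{lem:linear}
Let $\ZZ$ be an $(M,\beta)$-family, $\||W^0|\|\le1$ and $\delta\in(0,1]$. There is a $(4M,O(M^2\beta^2/\delta^2))$-family that contains a tuple within $\delta$ of $WZ$ whenever $Z\in\ZZ$ and $\|W-W^0\|_F\le1$. The same holds for $\ZZ=\{(\x_1,\dots,\x_m)\}$, with $M=1$ and $\beta=\log(4mT)$, assuming only that $\|W^0\|\le1$.
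\end{lemma}
\begin{proof}
We use two standard $\eta$-covers in $\ell_\infty^m$ \citep[cf.][]{Zha02}. The set $\{(\langle\uu,\bb_i\rangle/M)_i:\|\uu\|\le1\}$ has one of log-size $O(\eta^{-2}\log 2m)$. Indeed, start from $0$, and add $\pm\eta\bb_i/M$ as long as some coordinate $i$ has error above $\eta$. Each step lowers the squared distance to $\uu$ by at least $\eta^2$. The convex hull of $\pm\DD$ has one of log-size $O(\eta^{-2}\beta\log2m)$, by Maurey's sampling argument and Hoeffding's inequality.

Let $\Delta_j$ be the $j$th row of $W-W^0$. Take the centers $W^0\bb_i$, and write
\[
(W\z_i)_j-(W^0\bb_i)_j=\langle\Delta_j,\bb_i\rangle+\sum_lW_{jl}\alpha_lf_l(i).
\]
Let $\alpha'_j$ be the least positive multiple of $T^{-1/2}$ that is at least $M\|\Delta_j\|+\sum_l|W_{jl}|\alpha_l$. Then $\|\alpha'\|\le M+2M+1\le4M$. After division by $\alpha_j'$, the right-hand side lies in $[-1,1]^m$ and is a sum of elements of the two sets above. As the new dictionary, take the sums of elements of the two covers with $\eta=\delta/(8M)$, clipped to $[-1,1]$. The error is at most $2\eta\|\alpha'\|\le\delta$. For the input layer, take $\bb_i=\x_i$ and omit the sum over $l$.
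\end{proof}

To pass through an activation, we need to know the rows of each array up to order. The next lemma reduces this to estimating a sum. It builds a smoothed histogram on dyadic shells, a decomposition familiar from optimal transport \citep{FG15}. From now on, $1/\eta\ge4$ is an integer and $q=5/\eta$.

\begin{lemma}\label{lem:features}
Let $\kappa\le k$ and $M\ge1$. There is a map $\Phi$ from the ball of radius $2M$ in $\R^\kappa$ to $\R^J$, with $J\lesssim q^\kappa\log(4MT)$, such that
\begin{equation}\label{eq:lip}
\|\Phi(\uu)-\Phi(\uu')\|_1\lesssim\frac{\sqrt k}{\eta}\left(\|\uu\|+\|\uu'\|+T^{-1/2}\right)\|\uu-\uu'\|,
\end{equation}
and, for any two lists of $n$ points in the ball,
\begin{equation}\label{eq:match}
\min_{\tau\in S_n}\sum_s\|\uu_s-\uu'_{\tau(s)}\|^2\lesssim k\eta^2\sum_s\Big(\|\uu_s\|^2+\frac1T\Big)+\Big\|\sum_s\Phi(\uu_s)-\sum_s\Phi(\uu_s')\Big\|_1 .
\end{equation}
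\end{lemma}
\begin{proof}
Consider the radii $\rho\in T^{-1/2}\{1,2,4,\dots\}$. Let $\theta_\rho:[0,\infty)\to[0,1]$ be $1$ at $\rho$, zero at the other radii, linear between consecutive radii, and constant below the smallest one. Then $\sum_\rho\theta_\rho=1$, and $\theta_\rho$ is $(2/\rho)$-Lipschitz. Moreover,
\begin{equation}\label{eq:shell}
\theta_\rho(\|\uu\|)>0\quad\Longrightarrow\quad\|\uu\|\le2\rho\ \text{ and }\ \rho\le2\|\uu\|+T^{-1/2}.
\end{equation}
Round each coordinate of $\uu$ to an adjacent multiple of $\eta\rho$, independently and without bias. Let $P_\rho(\uu)$ be the resulting distribution on $(\eta\rho\mathbb Z)^\kappa$, and set
\[
\Phi(\uu)=\big(\rho^2\,\theta_\rho(\|\uu\|)\,P_\rho(\uu)\big)_\rho .
\]
The coordinates of $\Phi$, which we call bins, are pairs of a radius and a lattice point. By \eqref{eq:shell}, only $O(\log(4MT))$ radii occur, each with at most $(4/\eta+1)^\kappa\le q^\kappa$ lattice points.

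We have $\|P_\rho(\uu)-P_\rho(\uu')\|_1\le2\sqrt k\|\uu-\uu'\|/(\eta\rho)$. Hence the radius $\rho$ contributes $O(\rho\sqrt k\|\uu-\uu'\|/\eta)$ to the left side of \eqref{eq:lip}. At most four radii contribute, so \eqref{eq:shell} gives \eqref{eq:lip}.

For \eqref{eq:match}, give each point a unit mass, and split it among the bins according to $\theta_\rho P_\rho$. In each bin, match as much mass as possible between the two lists. Points that share a bin are within $2\sqrt k\eta\rho$ of each other, so by \eqref{eq:shell} the cost of this part is bounded by the first term. Match the remaining mass arbitrarily, and use $\|\uu-\uu'\|^2\le2\|\uu\|^2+2\|\uu'\|^2$. Mass left in a bin of radius $\rho$ belongs to points of norm at most $2\rho$, so this part costs at most $8$ times the second term. We have built a doubly stochastic matching. By Birkhoff's theorem, some permutation costs no more.
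\end{proof}

Fix an arrangement that attains $\cost_G(q)$. Since its cost is at most $T$, each array has at most $k$ columns. Dissolve every array with fewer than $\eta^{-2}$ rows into loose neurons. There are now at most $k\eta^{-2}\cost_G(q)$ loose neurons. Let $\Gamma$ be the group generated by all row permutations of the remaining arrays, including the odd ones.

We estimate the histograms by importance sampling. Sampled histograms also underlie the sketches for symmetric norms of \citet{BBCKY17}. Here a single set of sampled rows must serve the whole sample, so we estimate only the deviation from the centers.

\begin{lemma}\label{lem:sample}
The members of an $(M,\beta)$-family can be given descriptions of $O(k\beta^2\eta^{-6}\cost_G(q))$ bits, so that any $Z,Z'$ with the same description satisfy
\[
\frac1m\sum_i\dist_\Gamma(\z_i,\z_i')^2\lesssim k\eta^2M^2 .
\]
\end{lemma}
\begin{proof}
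Write down the records of all loose neurons. Next, consider an array with $\kappa$ columns. Let $\z_{is},\bb_{is}\in\R^\kappa$ be the restrictions of $\z_i,\bb_i$ to row $s$, and let $a_s$ be the norm of $\alpha$ on that row. Then $\|\z_{is}-\bb_{is}\|\le a_s$ and $a_s\ge T^{-1/2}$. Put
\[
A=\sum_sa_s^2,\qquad \pi_s=a_s^2/A,\qquad E_i=A+\sum_s\|\bb_{is}\|^2 .
\]
Draw $N=J\eta^{-6}$ rows independently from $\pi$. Write down their records and the number $A$, which is a multiple of $1/T$. This takes $O(Nk\beta)=O(k\beta^2\eta^{-6}q^\kappa)$ bits, so the total length is as claimed.

For each $i$, the description determines the average of $\pi_s^{-1}(\Phi(\z_{is})-\Phi(\bb_{is}))$ over the sampled rows. Adding the known vector $\sum_s\Phi(\bb_{is})$ gives an unbiased estimator $\hat F_i$ of $F_i=\sum_s\Phi(\z_{is})$. By \eqref{eq:lip},
\[
\E\|\hat F_i-F_i\|^2\lesssim\frac{k}{N\eta^2}\sum_s\frac{(\|\bb_{is}\|+a_s)^2a_s^2}{\pi_s}\lesssim\frac{kE_i^2}{N\eta^2}.
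\]
As these vectors have $J$ coordinates, $\E\|\hat F_i-F_i\|_1\lesssim\sqrt k\eta^2E_i$.

For each $i$, the sum of $E_i$ over the arrays is at most $2M^2$. Hence there is an outcome of the draws for which the $\ell_1$ errors, summed over the arrays and averaged over $i$, are $O(\sqrt k\eta^2M^2)$. Use this outcome as the description of $Z$. Tuples with the same description agree on the loose neurons and have the same estimators. The claim follows from the triangle inequality and \eqref{eq:match}, applied to each array.
\end{proof}

Once the rows are known up to order, equivariance lets us treat them separately.

\begin{lemma}\label{lem:activation}
Let $\ZZ$ be an $(M,\beta)$-family, and let $\Psi$ be $G$-equivariant and $1$-Lipschitz. There is a list of $2^{O(k\beta^2\eta^{-6}\cost_G(q))}$ families with parameters $(5kM,O(k\beta))$ such that, for every $Z\in\ZZ$, the tuple $\Psi(Z)$ is within $O(\sqrt k\eta M)$ of a member of one of them.
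\end{lemma}
\begin{proof}
We build one family for each description in Lemma~\ref{lem:sample}. Choose a tuple with this description. In each of its vectors and each array, replace the four rows of smallest norm by zero. Call the result $(\y_1,\dots,\y_m)$. Arrays have at least $\eta^{-2}$ rows, so each vector has moved by at most $4\eta M$. Every $Z$ with this description therefore has $\frac1m\sum_i\dist_\Gamma(\z_i,\y_i)^2\lesssim k\eta^2M^2$.

Fix $i$ and write $\y=\y_i$. For two rows $s\ne s'$ of an array, let $g$ swap them and also swap two other rows on which $\y$ vanishes. This row permutation is even, so $g\in G$. Hence
\[
\sqrt2\,\|\Psi(\y)_s-\Psi(\y)_{s'}\|\le\|g\Psi(\y)-\Psi(\y)\|=\|\Psi(g\y)-\Psi(\y)\|\le\sqrt2\,\|\y_s-\y_{s'}\| .
\]
Thus $\y_s\mapsto\Psi(\y)_s$ is well defined and $1$-Lipschitz on the rows of the array. By Kirszbraun's theorem, it extends to a $1$-Lipschitz map $\R^\kappa\to\R^\kappa$. Let $\sigma_i:\R^T\to\R^T$ apply these extensions row by row, and output the constant $\Psi(\y)_j$ at each loose neuron $j$.

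The map $\sigma_i$ is $1$-Lipschitz, commutes with $\Gamma$, and agrees with $\Psi$ at $\y$. Because of the zero rows, each point of $\Gamma\y$ is obtained from $\y$ by even row permutations. So $\sigma_i=\Psi$ on all of $\Gamma\y$, and
\[
\|\Psi(\z_i)-\sigma_i(\z_i)\|\le2\,\dist_\Gamma(\z_i,\y_i).
\]

It remains to place the tuples $(\sigma_i(\z_i))_i$ in one family. Take the centers $\sigma_i(\bb_i)$, whose norms are at most $\|\Psi(\y_i)\|+\|\y_i-\bb_i\|\le5M$. Let $\alpha_j'$ be the sum of $\alpha$ over the row of $j$, where a loose neuron is its own row. Then $\|\alpha'\|\le kM$. The vector
\[
\Big(\big(\sigma_i(\z_i)_j-\sigma_i(\bb_i)_j\big)/\alpha'_j\Big)_{i\le m}
\]
lies in $[-1,1]^m$, and it is determined by $j$ and at most $k$ records. All such vectors form a dictionary of log-size $O(k\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Constants may now depend on $D$. Let $\delta=c/\mu$ for a small constant $c$. Apply Lemmas~\ref{lem:linear} and~\ref{lem:activation} alternately, each time to every family obtained so far. Treat the output layer as a matrix whose only nonzero row is $\vv$. In Lemma~\ref{lem:activation}, take $1/\eta=\lceil\sqrt kM/\delta\rceil$. Throughout,
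\[
M\le k^{O(1)},\qquad q\le\mu k^{O(1)},\qquad \beta\le(\mu k\log2m)^{O(1)} .
\]
All layers are $1$-Lipschitz, so the errors add up to at most $1/(2\mu)$. The approximate output is determined by the final family and one record. The outputs on the sample therefore have a $1/(2\mu)$-cover of log-size
\[
\Lambda\le(\mu k\log2m)^{O(1)}\cost_G(\mu k^{O(1)}).
\]
After clipping the cover to $[-1,1]$, Massart's lemma gives $\mathcal R_m\le1/(2\mu)+\sqrt{2\Lambda/m}$. Since $\cost_G\le2^k$, this is at most $1/\mu$ for all $m\ge(\mu k)^C\cost_G(\mu k^C)$, once $C$ is large enough.
\end{proof}

\section{Proof of Theorem \ref{thm:structure}}

Put $\lambda=50k^2q$ and $t=\min\{\SC_G(\lambda),w_G(\lambda)\}\ge1$. We first show that any subgroup that preserves much structure must have large index. Applying this repeatedly will leave only alternating groups acting on small sets of neurons, from which we extract the arrays.

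\begin{lemma}\label{lem:count}
Let $H\le G$. Let $\mathcal C_1,\mathcal C_2,\dots$ be collections of sets of neurons, such that $H$ permutes the sets of each collection, and all the sets are pairwise disjoint. Suppose that $\mathcal C_a$ consists of $n_a$ sets of size at least $\kappa_a$, where $1\le\kappa_a\le k$. Then
\[
N:=\sum_a\min(n_a,q^{\kappa_a})\le65\,(t+\log[G:H]).
\]
\end{lemma}
\begin{proof}
A \emph{pattern} of length $\kappa$ is an element of $\prod_{l=1}^\kappa\{(l-1)q+1,\dots,lq\}$. There are $q^\kappa$ patterns, and no two have the same set of entries. For each $a$, write $\min(n_a,q^{\kappa_a})$ distinct patterns of length $\kappa_a$ on distinct sets of $\mathcal C_a$, padding with zeros. This gives integer vectors $\uu_1,\dots,\uu_N$ with disjoint supports and norms at most $k^{3/2}q$. For $A\subset[N]$, let $\uu_A=\sum_{s\in A}\uu_s$.

Let $s\in A\setminus A'$ and $g\in H$. On the set that carries $\uu_s$, the vector $g\uu_{A'}$ is either zero or a rearrangement of another padded pattern. So it differs there from $\uu_A$ by at least $1$ in some coordinate. Using also the symmetric statement, we get
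\begin{equation}\label{eq:sep}
\dist_H(\uu_A,\uu_{A'})^2\ge|A\triangle A'|/2 .
\end{equation}
In particular, $H$ has at least $2^N$ orbits on colorings with $kq+1\le\lambda$ colors. Each $G$-orbit is a union of at most $[G:H]$ orbits of $H$, so $N\le w_G(\lambda)+\log[G:H]$.

Now let $n=\SC_G(\lambda)$, which is finite by Theorem~\ref{thm:upper}, and let $h=\lfloor N/2\rfloor$. It suffices to show that $h<32n+8\log[G:H]$. Suppose otherwise. Fix disjoint $I,I'\subset[N]$ of size $h$. Independently choose uniform subsets $A_y\subset I$ for $y\in\{\pm1\}^n$, and $A'_i\subset I'$ for $i\in[n]$. Put $\z_{iy}=\uu_{A_i'}+\uu_{A_y}$ and $\delta=\sqrt{h/32}$.

Fix $(i,y)\ne(i',y')$. One of the two random sets that define $\z_{iy}$ is not used in $\z_{i'y'}$. Condition on all the other sets. If two values of the free set put $\z_{iy}$ within $\delta$ of the same $H$-orbit, then by \eqref{eq:sep} they differ in at most $8\delta^2=h/4$ elements. By Hoeffding's inequality, a Hamming ball of this radius has probability at most $e^{-h/8}$. Hence
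\[
\Pr\big[\dist_G(\z_{iy},\z_{i'y'})\le\delta\big]\le[G:H]\,e^{-h/8}<2^{-4n}.
\]
There are at most $2^{4n}$ pairs, so for some choice all these distances exceed $\delta$.

Divide the vectors by $2\sqrt h\,k^{3/2}q$, and realize them by \eqref{eq:realize}. Apply Lemma~\ref{lem:extend}, placing the point indexed by $(i,y)$ in $P_+$ or $P_-$ according to $y_i$. The resulting class has $LBr(R+\|W^0\|)=2$, and it shatters $n$ points with margin $1/(4\sqrt{32}\,k^{3/2}q)>2/\lambda$. This gives $\SC_G(\lambda)>n$, a contradiction.
\end{proof}

Since $q^k\ge T$, the lemma bounds the size $s$ of a collection of disjoint nonempty sets by
\begin{equation}\label{eq:count}
s\le65\,(t+\log[G:H])
\end{equation}
in each of two cases: (a) $H$ maps each set to itself; (b) $H$ permutes the sets, and each has at least $k$ neurons.

\begin{proof}[Proof of Theorem \ref{thm:structure}]
\textbf{Step 1: blocks and cells.}
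For each orbit of $G$ with at least $k$ neurons, choose a maximal chain of $G$-invariant partitions, from the singletons to the whole orbit. Take the two consecutive partitions at which the size of the parts passes from below $k$ to at least $k$. Call the parts of the finer one \emph{blocks}, and those of the coarser one \emph{cells}. An orbit with fewer than $k$ neurons is a single block and a single cell. By \eqref{eq:count} with $H=G$, there are at most $130t$ cells.

Let $n_X$ be the number of blocks in a cell $X$. Let $\varphi_X$ be the action of the setwise stabilizer $G_X$ on these blocks. This action is primitive, by the maximality of the chain. Choose $n_0=O(k)$ such that $n_0\ge4k$ and $50n^{\sqrt n}\le2^{n/130}$ for all $n>n_0$. Call $X$ \emph{bad} if $n_X\le n_0$ or if $\varphi_X(G_X)$ does not contain $A_{n_X}$.

Let $H$ be the normal subgroup of $G$ that maps every cell to itself and every block of a bad cell to itself. Suppose that the bad cells have $s$ blocks in total. Lemma~\ref{lem:prim} gives
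\[
\log[G:H]\le130t\log T+130t\log(n_0!)+\frac{s}{130}=O(tk^2)+\frac s{130}.
\]
By case (a) of \eqref{eq:count}, $s\le O(tk^2)+s/2$. Therefore
\begin{equation}\label{eq:index}
\log[G:H]\lesssim tk^2 .
\end{equation}
If $X$ is not bad, then $\varphi_X(H)$ is normal in $\varphi_X(G_X)$, so it is trivial or contains $A_{n_X}$. In the latter case call $X$ \emph{active}. The group $H$ maps every block of every other cell to itself. By \eqref{eq:count}, these cells have $O(tk^2)$ blocks, and hence $O(tk^3)$ neurons. We make these neurons loose.

\textbf{Step 2: rows.}
For an active cell $X$, let $K_X$ be the kernel of $\varphi_X$ in $H$. Call two active cells \emph{linked} if they have the same kernel. If $X$ and $Y$ are active and $\varphi_X(K_Y)$ is trivial, then $\varphi_X(H)$ is a quotient of $\varphi_Y(H)$ with more than two elements. This forces $K_X=K_Y$. Since $\varphi_X(K_Y)$ is normal in $\varphi_X(H)$, we conclude that
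\begin{equation}\label{eq:unlinked}
\varphi_X(K_Y)\supseteq A_{n_X}\qquad\text{whenever the active cells $X,Y$ are not linked.}
\end{equation}

If $X$ and $Y$ are linked, then $\varphi_X(g)\mapsto\varphi_Y(g)$ is an isomorphism $\varphi_X(H)\to\varphi_Y(H)$. So $n_X=n_Y$, and as $n_X\ge7$, there is a bijection between their blocks that commutes with $H$. In each class of linked cells, use such bijections to identify all cells with one representative. Merge the identified blocks into \emph{rows}. Class $a$ then has $n_a>n_0$ rows of a common size $\kappa_a$, and $H$ permutes them.

Consider the classes with $\kappa_a\ge k$. By case (b) of \eqref{eq:count} and by \eqref{eq:index}, they have $O(tk^2)$ rows in total. The subgroup of $H$ that maps each of these rows to itself thus has index $2^{O(tk^3)}$ in $G$. It also maps each of their blocks to itself, because a block is the intersection of a row and a cell. By case (a), these classes have $O(tk^3)$ blocks. We make their $O(tk^4)$ neurons loose.

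For the other classes, Lemma~\ref{lem:count} gives $\sum_a\min(n_a,q^{\kappa_a})\lesssim tk^2$. Those with $n_a\le q^{\kappa_a}$ contain $O(tk^3)$ neurons, which we also make loose. The remaining classes satisfy
\begin{equation}\label{eq:remaining}
\kappa_a<k\qquad\text{and}\qquad\sum_aq^{\kappa_a}\lesssim tk^2 .
\end{equation}

\textbf{Step 3: columns.}
Fix a remaining class with $n$ rows. Let $K$ be the intersection of the kernels $K_Y$ over the active cells outside the class, or $K=H$ if there are none. Then $K$ maps every block outside the class to itself. It also induces at least $A_n$ on the rows. Indeed, by \eqref{eq:unlinked} each $K_Y$ does so. If two normal subgroups do so, then so does their intersection, because it contains their commutator subgroup and $[A_n,A_n]=A_n$.

Elements of $K$ may still permute neurons within rows and blocks. To remove this freedom, choose a prime $p\in[k,2k]$, which is odd. Let $e=\lfloor(n-1)/(p-1)\rfloor\ge2$. Choose $p$-cycles $c_1,\dots,c_e$ on the rows that all contain the first row and are otherwise disjoint. Lift $c_s$ to an element $g_s\in K$.

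The element $g_s^p$ preserves each row of the class and each block outside it. All these sets have fewer than $p$ neurons, so the order of $g_s^p$ is prime to $p$. Replacing $g_s$ by a suitable power, we may assume that it has order $p$ and still induces $c_s$. A permutation of order $p$ acts trivially on every invariant set of fewer than $p$ points. Thus $g_s$ fixes all neurons outside the rows of $c_s$.

Order the neurons of the first row, and carry this order to the other rows of $c_s$ by the powers of $g_s$. This is consistent, since $g_s^p=1$ and different cycles share only the first row. We obtain a rectangle with $n'=1+e(p-1)$ rows, in which each $g_s$ is a row permutation.

The cycles $c_s$ generate $A_{n'}$. To see this, note that the commutator of $c_s$ with another of the cycles is a $3$-cycle. It moves the first row, one more row of $c_s$, and one row that $c_s$ fixes. Its conjugates by powers of $c_s$ all move this last row, and together they move every row of $c_s$. Over all $s$, we get $3$-cycles whose supports form a connected hypergraph on the $n'$ rows. Such $3$-cycles generate $A_{n'}$.

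The rectangle is therefore an array of $G$. Fewer than $p$ rows of the class are left out, and we make their $O(k^2)$ neurons loose. There are at most $130t$ classes, so in total $O(tk^4)$ neurons are loose. Together with \eqref{eq:remaining}, this gives $\cost_G(q)\lesssim tk^4$.
\end{proof}

\section{Proof of Theorem \ref{thm:params}}

As in \citet{SK24}, different columns of $W$ store different parts of the labeling. Their construction uses a separate input coordinate for each example. To reach the number of parameters, we index the examples with only $d'=\lfloor d/2\rfloor$ coordinates.

Since $d\ge C\log(2T)$, there are unit vectors $\zeta_1,\dots,\zeta_T\in\R^{d'}$ with $|\langle\zeta_i,\zeta_{i'}\rangle|\le1/2$ for $i\neq i'$. Let $V\in\R^{T\times d'}$ have independent $N(0,1/T)$ entries. For $y\in\{\pm1\}^T$, let the vectors $\uu_y$ be independent and uniform in the unit ball of $\R^T$. Put $\z_{iy}=V\zeta_i+\uu_y$ and $\delta=2^{-10}$. We claim that for $(i,y)\ne(i',y')$ and $g\in G$,
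\[
\Pr\big[\|\z_{iy}-g\z_{i'y'}\|\le\delta\big]\le(2\delta)^T .
\]
If $y\ne y'$, condition on everything except $\uu_y$ and compare volumes. Otherwise, condition on $\uu_y$ and $V\zeta_{i'}$. Then $V\zeta_i$ is a spherical Gaussian with variance at least $3/(4T)$ in each coordinate. Its density is at most $(2T/(3\pi))^{T/2}$, while a ball of radius $\delta$ has volume at most $(2\pi e/T)^{T/2}\delta^T$. This proves the claim.

There are at most $16^T$ pairs and $8^T$ group elements. So with probability at least $3/4$, all the points $\z_{iy}$ are $\delta$-separated in $\dist_G$. By Markov's inequality, $\|V\|_F^2\le2d'$ with probability at least $1/2$. Fix an outcome with both properties.

Take the inputs $\x_{ci}=(\mathbf e_c,\zeta_i)/\sqrt2$ for $c\in[d-d']$ and $i\in[T]$. For a labeling $y^1,\dots,y^{d-d'}\in\{\pm1\}^T$, take $W=[\uu_{y^1},\dots,\uu_{y^{d-d'}},V]$. Then $\|W\|_F^2\le2d$ and $W\x_{ci}=\z_{iy^c}/\sqrt2$. Lemma~\ref{lem:extend}, with $P_\pm=\{\z_{iy}/\sqrt2:y_i=\pm1\}$, gives margin $\delta/(2\sqrt2)\ge2^{-12}$. \qed

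\section{Proof of Theorem \ref{thm:matrix}}

We encode the labels in a Reed--Muller code, and read one label from the spectrum of a union of signed cycles. Locally decodable codes were used in a similar way by \citet{BNR12} to find cubes in tensor products. Gadgets that reveal a parity through singular values appear in the streaming lower bounds of \citet{LW16}.

For an integer $e\ge1$, let $Q$ be the power of two with $(2e)^{1/\alpha}\le Q<2(2e)^{1/\alpha}$. Put $N=Q^e$, $n=2N$ and $\nu=Q-1$. As $Q\ge4$, we have $Q\le2(\log n)^{1/\alpha}$. Choose $F\subset\F_Q$ of size $\lfloor(Q-2)/e\rfloor+1\ge Q/(2e)$. The examples are indexed by $A=F^e$, and $|A|\ge N^{1-\alpha}\ge n^{1-\alpha}/2$.

Fix a nontrivial additive character $\chi:\F_Q\to\{\pm1\}$. Given $y\in\{\pm1\}^A$, interpolation gives a polynomial $f:\F_Q^e\to\F_Q$ of degree at most $Q-2$ with $\chi(f(a))=y_a$ for all $a\in A$. Such a polynomial sums to zero on every line. So on every line through $a$, the product of $\chi(f(x))$ over $x\ne a$ equals $y_a$.

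Let $U_y$ be the $N\times N$ diagonal matrix with entries $\chi(f(x))$. Let $P_a$ be the permutation matrix of $x\mapsto a+\omega(x-a)$, where $\omega$ generates $\F_Q^*$. This permutation fixes $a$, and it is a $\nu$-cycle on each of the $(N-1)/\nu$ punctured lines through $a$.

We have $U_y+P_a=U_y(I+U_yP_a)$, and $U_yP_a$ is orthogonal. Hence the singular values of $U_y+P_a$ are $|1+\lambda|$, where $\lambda$ runs over the eigenvalues of $U_yP_a$. On each punctured line, these eigenvalues are the $\nu$th roots of $y_a$. As $\nu$ is odd,
\[
\sum_{\lambda^\nu=1}|1+\lambda|=\frac{2}{\sin\frac{\pi}{2\nu}},\qquad\sum_{\lambda^\nu=-1}|1+\lambda|=2\cot\frac\pi{2\nu}.
\]
The difference is $2\tan\frac{\pi}{4\nu}\ge1/\nu$. The point $a$ itself contributes $1+y_a$. So the sum of the singular values, $\|U_y+P_a\|_*$, depends only on the sign $y_a$. It is larger by at least $N/Q^2$ when $y_a=1$.

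For an $N\times N$ matrix $Z$, let $\tilde Z=\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$. Its eigenvalues are plus and minus the singular values of $Z$. The matrices $\bb_a=\tilde P_a/(2\sqrt n)$ and $\uu_y=\tilde U_y/(2\sqrt n)$ have Frobenius norm $1/2$, so \eqref{eq:realize} applies. With $\vv=I/\sqrt n$,
\[
\langle\vv,\Psi(\bb_a+\uu_y)\rangle=\frac{\|U_y+P_a\|_*}{4N}.
\]
The examples are therefore shattered with margin $1/(8Q^2)\ge\frac1{32}(\log n)^{-2/\alpha}$. \qed

\section{Discussion and Open Questions}

We have characterized how much any permutation symmetry of the activation reduces the dependence on the width. The answer is the logarithm of the number of inequivalent quantized patterns, and the only mechanism behind a reduction is the presence of arrays with short exchangeable rows. Three questions remain.

The first is quantitative. Our bounds evaluate $w_G$ at arguments that differ by a polylogarithmic factor, and they differ by a further factor of $\mathrm{poly}(\mu,\log T)$. The change of argument is harmless when $w_G$ grows slowly in $q$, but it is amplified for arrays with a growing number of columns. We do not know the best form of either loss.

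The second concerns rotations. Theorem~\ref{thm:matrix} shows that, for subgroups of the orthogonal group, the geometry of the orbit space does not determine the sample complexity. We do not know which quantity does. We also do not know whether the matrix ReLU shatters polynomially many points at a constant margin.

The third concerns depth. The exponent in Theorem~\ref{thm:main} grows with the number of layers. \citet{Sha26} obtained a mild dependence on the depth for element-wise activations and zero reference matrices. It would be useful to have such a bound for equivariant activations, with $w_G$ as the only polynomial trace of the width.

\end{document}
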